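\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}

\title{Minimax Rates for Mixtures of Pointwise and Pairwise Learning,\\ and Why Uniform Stability Cannot Reach Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability analysis gives dimension-free risk bounds for pairwise learning and for mixtures of pointwise and pairwise learning (PPL). For convex Lipschitz losses these bounds have order $n^{-1/2}$, a rate that is also obtained by keeping $n/2$ disjoint pairs and discarding the rest. We determine what the remaining pairs are worth. For convex $L$-Lipschitz losses on a domain of diameter $D$, the minimax excess risk at constant confidence is $\Theta(D\sigma_1/\sqrt n+DL/n)$, where $\sigma_1^2$ bounds the variance of the first Hoeffding projection of the subgradient. No smoothness, curvature or bound on the dimension is needed. The rate is attained, without knowledge of $\sigma_1$, by repeatedly averaging runs of empirical risk minimization or stochastic gradient descent (SGD) and shrinking the domain. For losses of any order $k$ with square-integrable subgradients, we obtain the rate $D\sum_{j\le k}\sigma_j(\log(1/\delta)/n)^{j/2}$ and prove it optimal for every $\delta\le1/4$, up to a superpolynomially small remainder. The standard tools cannot give these rates. On problems with minimax rate $1/n$, regularized risk minimization (RRM) can have excess risk $\Omega((n\log n)^{-1/2})$ for all regularization parameters at once, and no bound of the form ``uniform stability plus optimization error'' improves on $n^{-3/4}$.
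\end{abstract}

\section{Introduction}
A pointwise loss scores a model on one example, and a pairwise loss scores it on two. Pairwise losses are used in ranking, metric learning and link prediction, and they are often added to a pointwise loss. We call such a mixture pointwise and pairwise learning (PPL). Its generalization theory in high dimension rests on algorithmic stability. This approach was developed for pairwise losses by \citet{agarwal} and \citet{lei20,lei21}, and for PPL by \citet{wang23}, who analyzed SGD and RRM and obtained excess risks of order $n^{-1/2}\log n$.

These results leave a basic question open. A sample of size $n$ contains about $n^2/2$ pairs, yet one pass of SGD over $n/2$ disjoint pairs already has excess risk $O(n^{-1/2})$. The bounds therefore show no benefit from the other pairs. The theory of U-statistics suggests what the benefit should be. At a fixed model, the average over all pairs fluctuates by $\sigma_1/\sqrt n+\sigma_2/n$, where $\sigma_1$ measures only the noise that can be attributed to a single example. \citet{clv} turned this into learning rates for VC classes by uniform convergence. In high-dimensional convex learning, however, uniform convergence fails \citep{ssss,feldman16}, and it is not clear that the $1/n$ behavior can survive.

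We show that it does survive, and that new algorithms are needed to obtain it. The contribution has two parts.
\begin{itemize}
\item \emph{The minimax rate.} Convex learning with a loss of any order costs no more than estimating the mean subgradient at one fixed near-optimal model (Theorem~\ref{th:main}). Matching lower bounds are given in Theorems~\ref{th:lower} and~\ref{th:lip}(a). When the first projection vanishes, the rate for nonsmooth PPL improves from $n^{-1/2}$ to $n^{-1}$, and from $n^{-1}$ to $n^{-2}$ under strong convexity.
\item \emph{The limits of stability and regularization.} Uniform stability cannot certify the minimax rate for any algorithm (Theorem~\ref{th:lip}(b)). For RRM the gap is not an artifact of the analysis: up to a logarithm, its worst-case rate is that of discarding all but $n/2$ pairs (Theorem~\ref{th:rrm}).
\end{itemize}
Table~\ref{tab:summary} compares the rates.

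\begin{table}[h]
\centering\small
\renewcommand\arraystretch{1.3}
\begin{tabular}{lll}
\hline
Loss & Reference & Excess risk\\
\hline
Convex, Lipschitz & \citet{lei20,wang23} & $\widetilde O(L/\sqrt n)$\\
 & Corollary~\ref{co:lip}, Theorem~\ref{th:lip} & $\Theta(\sigma_1/\sqrt n+L/n)$\\
\hline
Convex, smooth & \citet{lei20,wang23} & $O(\sqrt{\beta R(\w^*)/n}+\beta/n)$\\
 & Corollary~\ref{co:smooth} & $O(\sigma_1(\w^*)/\sqrt n+(L_*+\beta)/n)$\\
\hline
Strongly convex, Lipschitz & Uniform stability of ERM & $O(L^2/(\mu n))$\\
 & Corollary~\ref{co:sc} & $O(\sigma_1^2/(\mu n)+L^2/(\mu n^2))$\\
\hline
\end{tabular}
\caption{Dimension-free rates at constant confidence with $D=1$ (ERM: empirical risk minimization). One always has $\sigma_1\le L$ and $\sigma_1(\w^*)\le L_*\le\sqrt{2\beta R(\w^*)}$.}
\label{tab:summary}
\end{table}

\section{Related Work}
We review the closest results and the ideas that our proofs borrow.

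{\bf Stability and generalization.}
Uniform stability was introduced by \citet{be} and applied to SGD by \citet{hrs}. Its high-probability theory was sharpened by \citet{fv} and \citet{bkz}, and \citet{kz} derived rates of order $\log n/n$ under strong convexity. The last logarithmic factor in the generalization bound was recently removed, and the resulting bound is sharp \citep{nn1,nn2,dewa}. The resulting worst-case risk bounds do not distinguish between the Hoeffding projections of a pairwise loss. A tradeoff between stability and optimization error for pointwise losses appears in \citet{cjy}.

{\bf U-statistics in learning.}
The work closest in aim to ours is \citet{clv}, where a variance condition on the first projection gives fast rates for ranking. Related bounds are known for graph reconstruction \citep{papa}, nonparametric pairwise estimation \citep{zhou} and pairwise quantile regression \citep{ther}. These arguments control a degenerate U-process uniformly, and so depend on the capacity of the loss class. \citet{liliu} obtained rates up to $n^{-2}$ from smoothness, a curvature condition and a small optimal risk. For estimating one expectation, \citet{joly} obtained deviations of order $(\log(1/\delta)/n)^{j/2}$ for degenerate kernels of finite variance. Our rare-event lower bound follows the scheme used for mean estimation by \citet{dllo}.

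{\bf Averaging and localization.}
Averaging trained models goes back to \citet{breiman}, and its stability is studied by \citet{sbw} and \citet{ylc}. In robust classification, \citet{mont} analyzes an ensemble of empirical minimizers by fixing the worst perturbation at the aggregated predictor; see also \citet{hs}. Our Lemma~\ref{le:mean} is a convex counterpart, in which a subgradient is fixed at the mean output. \citet{cly} linearize at the population minimizer to analyze ERM. Multistage localization is used by \citet{jn}, \citet{fkt}, \citet{ddxz} and \citet{alt}. The last of these is the closest, since it also tracks population-level points and bounds only distances to them. These schemes treat pointwise losses and tune each stage to bounds on the gradients or the noise. In ours, averaging alone produces the contraction.

{\bf Overfitting in convex learning.}
\citet{ssss} and \citet{feldman16} constructed convex problems with directions that are penalized by the population but not by the sample. \citet{bl} force approximate and regularized minimizers into such directions for pointwise losses. Theorem~\ref{th:rrm} also uses such directions, but needs a different mechanism because the noise due to any single example must vanish.

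\section{Preliminaries}
This section describes the learning problem, the noise parameters and the notion of stability. Norms are Euclidean, and all losses and algorithms are assumed measurable.

\subsection{Pointwise and Pairwise Learning}
Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $\rho$ on $\Z$. Let $\W\subset\mathbb R^d$ be a compact convex set of diameter $D$. Given a pointwise loss $f$, a pairwise loss $g$ and $\tau\in[0,1]$, the symmetrized PPL loss is
\[
\ell(\w;z,\tilde z)=\frac{\tau}{2}\big(f(\w;z)+f(\w;\tilde z)\big)+\frac{1-\tau}{2}\big(g(\w;z,\tilde z)+g(\w;\tilde z,z)\big).
\]
More generally, a \emph{loss of order $k$} is a function $\ell(\w;z_1,\dots,z_k)\ge0$ that is convex in $\w$, symmetric in the examples and integrable for each $\w$. Its population and empirical risks are
\[
R(\w)=\E\,\ell(\w;Z_1,\dots,Z_k),\qquad
R_S(\w)=\binom nk^{-1}\sum_{i_1<\dots<i_k}\ell(\w;z_{i_1},\dots,z_{i_k}).
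\]
For the PPL loss, $k=2$ and these are the risks of \citet{wang23}.

We fix a symmetric selection $\ell'(\w;\cdot)$ of subgradients, square integrable for each $\w\in\W$. Its population and empirical averages $R'(\w)$ and $R_S'(\w)$ are subgradients of $R$ and $R_S$. We assume that $G=\sup_{\w}\|R'(\w)\|$ is finite, so $R$ is $G$-Lipschitz. Let $\w^*$ minimize $R$ over $\W$. The excess risk is
\[
\Delta(\w)=R(\w)-R(\w^*)\le GD.
\]

\subsection{Hoeffding projections}
\begin{definition}[Projected variances]
For a symmetric function $h$ of $k$ examples and $1\le j\le k$, let
\[
\pi_jh(z_1,\dots,z_j)=\int h\;d\big[(\delta_{z_1}-\rho)\otimes\dots\otimes(\delta_{z_j}-\rho)\otimes\rho^{k-j}\big],
\]
where $\delta_z$ is the point mass at $z$. We write
\[
\sigma_j(\w)^2=\E\|\pi_j\ell'(\w;\cdot)\|^2,\qquad
\bar\sigma_j(\varepsilon)=\sup_{\w:\,\Delta(\w)\le\varepsilon}\sigma_j(\w),\qquad
\sigma_j=\sup_{\w\in\W}\sigma_j(\w).
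\]
\end{definition}

For a sample $B$ of size $m\ge k$, the variance formula of \citet{hoeffding}, applied to each coordinate, reads
\begin{equation}\label{eq:hoeff}
\nu_m(\w)^2:=\E\|R_B'(\w)-R'(\w)\|^2=\sum_{j=1}^k\binom kj^2\binom mj^{-1}\sigma_j(\w)^2 .
\end{equation}
The formula holds for any square-integrable symmetric kernel. Its case $m=k$ shows that each $\pi_j$ is a contraction in $L^2$.

\begin{remark}\label{re:tau}
For PPL, $\sigma_1(\w)^2$ is the variance of $\E[\ell'(\w;Z,\tilde Z)\mid Z]$. The pointwise and pairwise parts both contribute to this vector, and their contributions can cancel. The projection $\pi_2$ annihilates the pointwise part. Hence $\sigma_2\le(1-\tau)L$ if the subgradients of $g$ have norm at most $L$.
\end{remark}

\subsection{Algorithmic stability}
\begin{definition}[Uniform stability]
An algorithm $A$ is $\gamma$-uniformly stable if, for all samples $S,S'$ that differ in one example,
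\[
\sup_{z,\tilde z}\big|\E_A\,\ell(A(S);z,\tilde z)-\E_A\,\ell(A(S');z,\tilde z)\big|\le\gamma .
\]
\end{definition}
This condition is implied by the PPL uniform stability of \citet{wang23}, so our lower bound covers their notion too.

\section{Main Results}
We give the upper bound and its consequences first, and the lower bounds afterwards. For $\delta\in(0,1)$ we write
\[
p=\frac{\log(2/\delta)}{n}.
\]
The letters $c,C$ denote positive constants that depend only on $k$.

\subsection{Excess risk bounds by averaging and shrinking}
\begin{definition}[Average and shrink, AS]\label{de:as}
Put $K=\lceil32\log(2/\delta)\rceil$, $m=\lfloor n/(2K)\rfloor$ and $J=\lfloor(m/k)^{1/3}\rfloor$. Start from any $\w_0\in\W$. For $t=1,\dots,J$:
\begin{enumerate}
\item Set $r_t=2^{1-t}D$ and $\W_t=\{\w\in\W:\|\w-\w_{t-1}\|\le r_t\}$.
\item Take $tK$ disjoint blocks of unused examples, each of size $m_t=\lfloor m/t^3\rfloor$.
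\item Run a base optimizer $A_t$ with values in $\W_t$ independently on each block, and let $\w_t$ be the average of the outputs.
\end{enumerate}
Return $\w_J$. The base optimizers are \emph{$\alpha$-accurate} if, conditionally on the earlier rounds, a block $B$ of round $t$ satisfies
\[
\E\big[R_B(A_t(B))-R_B(\bu)\big]\le\alpha\,t^{3/2}r_t\qquad\text{for all }\bu\in\W_t .
\]
\end{definition}
Each block has at least $k$ examples, and at most $Km\sum_tt^{-2}\le n$ examples are used. ERM over $\W_t$, with any rule for breaking ties, is $0$-accurate. With this choice AS needs no information about the noise.

The following theorem is proved in \emph{Supplementary Material B.1}.

\begin{theorem}\label{th:main}
Run AS with $\alpha$-accurate base optimizers on a loss of order $k$. With probability at least $1-\delta$,
\[
\Delta(\w_J)\le\sup\Big\{\varepsilon\ge0:\ \varepsilon\le CD\Big(\alpha+\sum_{j=1}^k\bar\sigma_j(\varepsilon)\,p^{j/2}\Big)\Big\}+GD\,2^{-J},
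\]
where $2^{-J}\le C\exp(-c\,p^{-1/3})$. In particular, on the same event,
\begin{equation}\label{eq:main}
\Delta(\w_J)\le CD\Big(\alpha+\sum_{j=1}^k\sigma_j\,p^{j/2}\Big)+GD\,2^{-J}.
\end{equation}
\end{theorem}

\begin{remark}
A single empirical minimizer may overfit badly. Its expectation, however, is a deterministic point, and convexity bounds the excess risk of that point by the subgradient noise there. The expectation cannot be computed from the data, but averaging $O(\log(2/\delta))$ runs locates it to within half the current radius. The procedure then restarts on the smaller ball. We never bound the generalization gap of a trained model.
\end{remark}

\begin{remark}
Only the variance at near-optimal models matters. For example, suppose that $k=2$, $\max\{G,\sigma_2\}\le L$, and $\sigma_1(\w)^2\le\kappa\Delta(\w)^a$ for some $a\in[0,1]$. Then AS with ERM has excess risk $O((\kappa D^2p)^{1/(2-a)}+DLp)$, without knowing $\kappa$ or $a$. These are the exponents of \citet{clv}, with a condition on subgradients in place of their condition on losses, and with no capacity term.
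\end{remark}

\subsection{Excess risk bounds for PPL}
In this subsection $k=2$. The proofs are in \emph{Supplementary Material B.2}.

\begin{corollary}[Lipschitz losses]\label{co:lip}
Suppose that $f$ and $g$ are convex with subgradients of norm at most $L$. With probability at least $1-\delta$, AS with ERM satisfies
\[
\Delta(\w_J)\le CD\big(\sigma_1\sqrt p+(1-\tau)Lp\big)+LD\,2^{-J}
=O\bigg(D\sigma_1\sqrt{\frac{\log(2/\delta)}{n}}+\frac{DL\log(2/\delta)}{n}\bigg).
\]
If ERM is replaced by projected SGD with a total budget of $T\ge n$ steps, the same bound holds with the additional term $CDL\sqrt{\log(2/\delta)/T}$.
\end{corollary}

At constant confidence, excess risk $\varepsilon\le DL$ is therefore reached with $O(D^2\sigma_1^2/\varepsilon^2+DL/\varepsilon)$ examples and $O(D^2L^2/\varepsilon^2)$ subgradient evaluations. In high dimension, that many evaluations are needed for black-box nonsmooth optimization even without noise \citep{ny}.

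\begin{corollary}[Smooth losses]\label{co:smooth}
Suppose that $\ell(\cdot;z,\tilde z)$ is convex on $\mathbb R^d$ with a $\beta$-Lipschitz gradient, and let $L_*^2=\E\|\nabla\ell(\w^*;Z,\tilde Z)\|^2$. With probability at least $1-\delta$, AS with ERM satisfies
\[
\Delta(\w_J)\le C\big(D\sigma_1(\w^*)\sqrt p+(DL_*+\beta D^2)\,p\big).
\]
\end{corollary}

\begin{remark}
If the loss is nonnegative on $\mathbb R^d$, then $\sigma_1(\w^*)^2\le L_*^2\le2\beta R(\w^*)$. Corollary~\ref{co:smooth} thus gives the optimistic rate of \citet{wang23} with high probability. It also gives the rate $1/n$ in cases where the optimal risk is large.

For an example, let each pair carry its own label, drawn independently given the examples. The empirical risk of a block is still unbiased, and \eqref{eq:hoeff} still holds with $\sigma_2(\w)^2:=\operatorname{Var}(\ell')-2\sigma_1(\w)^2$. The proofs are therefore unchanged. In a well-specified logistic model for links or preferences with features of norm at most one, the gradient at $\w^*$ has mean zero given the two examples. Hence $\sigma_1(\w^*)=0$, and the excess risk is $O((D+D^2)\log(2/\delta)/n)$ in every dimension and at every noise level.
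\end{remark}

\begin{corollary}[Strongly convex losses]\label{co:sc}
Suppose that $\ell(\cdot;z,\tilde z)$ is $\mu$-strongly convex and $\max\{G,\sigma_2\}\le L$. There is an algorithm, which uses $\mu$, $L$ and $\sigma_1$, whose excess risk is at most
\[
C\bigg(\frac{\sigma_1^2\log(2/\delta)}{\mu n}+\frac{L^2\log^2(2/\delta)}{\mu n^2}\bigg)
\]
with probability at least $1-\delta$.
\end{corollary}

\subsection{Minimax lower bounds and the limit of uniform stability}
In the next two theorems the algorithm knows the loss and may be randomized. The proofs are in \emph{Supplementary Material B.3}.

\begin{theorem}\label{th:lower}
Let $\delta\le1/4$, $p\le1$, $G_0,D>0$ and $s_1,\dots,s_k\ge0$. There are a loss of order $k$ on $[-D/2,D/2]$ and two distributions, each with $G\le G_0$ and $\sigma_j\le s_j$ for all $j$, with the following property. For every algorithm $A$, under one of the two distributions, with probability greater than $\delta$,
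\[
\Delta(A(S))\ge\frac D2\min\Big\{G_0,\ \max_{j\le k}s_j(p/8)^{j/2}\Big\}.
\]
\end{theorem}

Together with \eqref{eq:main} and the trivial bound $\Delta\le GD$, this identifies the minimax excess risk at confidence $1-\delta$ as
\[
D\min\Big\{G_0,\ \sum_{j=1}^ks_j\Big(\frac{\log(2/\delta)}n\Big)^{j/2}\Big\},
\]
up to constant factors and the remainder $G_0D2^{-J}$. The same examples show that Corollary~\ref{co:sc} is optimal under its assumptions.

These examples have rare large subgradients. The next theorem shows that the term $1/n$ is also necessary for bounded subgradients, and that uniform stability cannot certify it.

\begin{theorem}\label{th:lip}
For every $n\ge2$ and $\eta>0$ there are a $1$-Lipschitz affine pairwise loss on $[-1,1]$ and a family $\mathcal P$ of distributions with $\sigma_1\le\eta$ such that:
\begin{enumerate}
\item[(a)] For every algorithm $A$, some $\rho\in\mathcal P$ gives $\Delta(A(S))\ge1/(8n)$ with probability at least $1/3$.
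\item[(b)] For every $\gamma$-uniformly stable algorithm $A$, some $\rho\in\mathcal P$ gives
\[
\E\,\Delta(A(S))\ge\frac14\min\Big\{1,\frac1{\gamma n^{3/2}}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The classical lower bound of order $Ds_1/\sqrt n$ holds for the pointwise losses $\pm s_1w$ \citep{ny}. Combine it with a rescaling of part~(a) and with Corollary~\ref{co:lip}. For $0<s_1\le L$ and fixed $\delta<1/3$, the minimax excess risk over convex $L$-Lipschitz losses $\ell$ of order two with $\sigma_1\le s_1$ is then
\[
\Theta\big(Ds_1/\sqrt n+DL/n\big).
\]
\end{remark}

\begin{remark}
A uniform stability analysis bounds the expected excess risk by a quantity that is at least $\gamma$. By part~(b), any such bound that is valid over $\mathcal P$ is at least $n^{-3/4}/4$, whatever the algorithm. For $\eta\le n^{-1/2}$ the minimax rate over $\mathcal P$ is $1/n$.
\end{remark}

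\subsection{Lower bounds of RRM for PPL}
RRM returns $\w_{S,\lambda}=\arg\min_{\w\in\W}\{R_S(\w)+\frac\lambda2\|\w\|^2\}$. Since it uses every pair, one might expect a finer analysis to give it the minimax rate. The following theorem, proved in \emph{Supplementary Material B.4}, rules this out.

\begin{theorem}\label{th:rrm}
Let $n\ge64$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] There are a convex $2$-Lipschitz pairwise loss on a domain of diameter $\sqrt5$ and a distribution with $\sigma_1\le\eta$ such that, with probability at least $1-\eta$,
\[
\inf_{\lambda>0}\Delta(\w_{S,\lambda})\ge\frac1{32\sqrt{n\log n}}.
\]
\item[(b)] For every $\mu\in[1/n,1]$ there are a $\mu$-strongly convex $3$-Lipschitz pairwise loss on a unit ball and a distribution with $\sigma_1\le\eta$ such that, with probability at least $1-\eta$, ERM has excess risk at least $1/(32\mu n\log n)$.
\end{enumerate}
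\end{theorem}

\begin{remark}
For $\eta=n^{-1/2}$, Corollaries~\ref{co:lip} and~\ref{co:sc} give the rates $1/n$ and $1/(\mu n^2)$ on these same problems. The stability bounds for RRM are thus sharp up to logarithms even when the first projection is negligible, and no data-dependent choice of $\lambda$ helps.
\end{remark}

\section{Conclusion}
The dimension-free minimax rate of convex PPL, and of convex learning with U-statistics of any order, is determined by the Hoeffding projections of the subgradient. Averaging and shrinking attains it with ERM or SGD as a subroutine, while RRM and uniform stability analysis lose polynomial factors. We have not settled the worst-case rate of plain multi-pass SGD when $\sigma_1$ is negligible, the optimal dependence on $\delta$ of the $1/n$ term when subgradients are uniformly bounded, or whether the remainder $GD2^{-J}$ can be removed.

\section*{A. Notations}
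Table~\ref{tab:not} lists the symbols shared by the proofs.
\begin{table}[h]
\centering\small
\renewcommand\arraystretch{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
$R$, $R_S$ & Population and empirical risk & $\Delta(\w)$ & Excess risk\\ \hline
$k$ & Order of the loss & $D$ & Diameter of $\W$\\ \hline
$G$ & Lipschitz constant of $R$ & $p$ & $\log(2/\delta)/n$\\ \hline
$\sigma_j(\w)^2$ & Variance of the $j$-th projection & $\nu_m(\w)^2$ & Subgradient variance on $m$ examples\\ \hline
$J$ & Number of rounds & $r_t$, $m_t$ & Radius and block size in round $t$\\ \hline
$\beta$, $\mu$ & Smoothness and strong convexity & $[N]$ & $\{1,\dots,N\}$\\ \hline
\end{tabular}
\caption{Main symbols.}
\label{tab:not}
\end{table}

\section*{B. Proofs of main theoretical results}

\subsection*{B.1\quad Proof of Theorem~\ref{th:main}}
We need two lemmas. The first bounds the risk of the mean output of an arbitrary optimizer.

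\begin{lemma}\label{le:mean}
Let $\ell$ be $\mu$-strongly convex in $\w$, with $\mu\ge0$. Let $B\sim\rho^m$ with $m\ge k$, and let $A(B)\in\W$ be the output of a possibly randomized algorithm. Put $\bar\w=\E A(B)$ and $V=\E\|A(B)-\bar\w\|^2$. Then for every fixed $\bu\in\W$,
\[
R(\bar\w)-R(\bu)+\frac\mu2V\le\E\big[R_B(A(B))-R_B(\bu)\big]+\nu_m(\bar\w)\sqrt V .
\]
\end{lemma}

\begin{proof}
The subgradient inequality at $\bar\w\in\W$ gives
\[
R_B(A(B))\ge R_B(\bar\w)+\langle R_B'(\bar\w),A(B)-\bar\w\rangle+\frac\mu2\|A(B)-\bar\w\|^2 .
\]
Take expectations. The points $\bar\w$ and $\bu$ are deterministic, so $\E R_B(\bar\w)=R(\bar\w)$ and $\E R_B(\bu)=R(\bu)$. Since $A(B)-\bar\w$ has mean zero, the Cauchy--Schwarz inequality gives
\[
\E\langle R_B'(\bar\w),A(B)-\bar\w\rangle=\E\langle R_B'(\bar\w)-R'(\bar\w),A(B)-\bar\w\rangle\ge-\nu_m(\bar\w)\sqrt V.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:avg}
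Let $X_1,\dots,X_N$ be i.i.d.\ vectors in a ball of radius $r$, with $N\ge16$. Then $\|N^{-1}\sum_iX_i-\E X_1\|\le r/2$ with probability at least $1-e^{-N/32}$.
\end{lemma}

\begin{proof}
The variance of $X_1$ is at most $r^2$, so the norm has expectation at most $r/\sqrt N\le r/4$. Changing one $X_i$ changes the norm by at most $2r/N$. By McDiarmid's inequality, the norm exceeds its expectation by more than $r/4$ with probability at most $\exp(-2(r/4)^2N/(4r^2))=e^{-N/32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Note that $16\le K\le34\log(2/\delta)$. If $m\ge1$ then $m\ge n/(4K)\ge1/(136p)$, and if $m=0$ then $p\ge1/68$. In both cases $2^{-J}\le C\exp(-cp^{-1/3})$. If $J=0$, the theorem follows from $\Delta\le GD$. Assume now that $J\ge1$.

Let $\bar\w_0=\w^*$. For $t\ge1$, let $\bar\w_t\in\W_t$ be the expectation of one output of round $t$, conditional on the earlier rounds. Under this conditioning the $tK$ outputs are i.i.d.\ in a ball of radius $r_t$. By Lemma~\ref{le:avg}, the event
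\[
\mathcal E=\big\{\|\w_t-\bar\w_t\|\le r_t/2\ \text{ for all }1\le t\le J\big\}
\]
fails with probability at most $\sum_{t\ge1}e^{-tK/32}\le\sum_{t\ge1}(\delta/2)^t\le\delta$.

Apply Lemma~\ref{le:mean} conditionally on the earlier rounds, with $\mu=0$ and $V\le r_t^2$. This gives
\[
R(\bar\w_t)\le\min_{\bu\in\W_t}R(\bu)+r_t\big(\alpha t^{3/2}+\nu_{m_t}(\bar\w_t)\big).
\]
On $\mathcal E$ we have $\bar\w_{t-1}\in\W_t$ for every $t$. For $t=1$ this holds because $\W_1=\W$, and for $t\ge2$ because $r_{t-1}/2=r_t$. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:rec}
\Delta(\bar\w_t)\le\Delta(\bar\w_{t-1})+r_t\big(\alpha t^{3/2}+\nu_{m_t}(\bar\w_t)\big).
\end{equation}

Let $\varepsilon=\max_{0\le t\le J}\Delta(\bar\w_t)$. We have $1/m_t\le2t^3/m\le272\,t^3p$ and $\binom{m_t}j\ge(m_t/j)^j$. Hence \eqref{eq:hoeff} gives
\[
\nu_{m_t}(\bar\w_t)\le C\,t^{3k/2}\sum_{j=1}^k\bar\sigma_j(\varepsilon)\,p^{j/2}.
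\]
Sum \eqref{eq:rec} up to an index at which $\varepsilon$ is attained. Since $\Delta(\bar\w_0)=0$ and $\sum_t2^{1-t}t^{3k/2}<\infty$,
\[
\varepsilon\le CD\Big(\alpha+\sum_{j=1}^k\bar\sigma_j(\varepsilon)\,p^{j/2}\Big).
\]
Thus $\varepsilon$ belongs to the set in the statement of the theorem. Finally, on $\mathcal E$,
\[
\Delta(\w_J)\le\Delta(\bar\w_J)+G\,r_J/2\le\varepsilon+GD\,2^{-J}.\qedhere
\]
\end{proof}

\subsection*{B.2\quad Proofs of Corollaries~\ref{co:lip}--\ref{co:sc}}
We use throughout that $2^{-J}\le Cp$.

\begin{proof}[Proof of Corollary~\ref{co:lip}]
The claim for ERM follows from \eqref{eq:main}, Remark~\ref{re:tau} and $G\le L$.

For SGD, run $T_t=\lceil T/(4Kt^3)\rceil$ steps on each block $B$ of round $t$. Start at $\w_{t-1}$, use the step size $r_t/(L\sqrt{T_t})$, project onto $\W_t$ and return the average iterate. Each step draws a uniform ordered pair of distinct indices $i,j$ from $B$ and uses $\tau f'(\w;z_i)+(1-\tau)g'(\w;z_i,z_j)$. Given $B$, this is an unbiased subgradient of $R_B$ of norm at most $L$. The standard bound for projected SGD \citep{ny} gives
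\[
\E[R_B(A_t(B))-R_B(\bu)]\le r_tL/\sqrt{T_t}\qquad(\bu\in\W_t).
\]
The optimizers are therefore $\alpha$-accurate with $\alpha=2L\sqrt{K/T}$. There are at most $n/2$ blocks, so the total number of steps is at most $\frac T4\sum_tt^{-2}+\frac n2\le T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:smooth}]
A convex function with a $\beta$-Lipschitz gradient satisfies
\[
\|\nabla\ell(\w)-\nabla\ell(\w^*)\|^2\le2\beta\big(\ell(\w)-\ell(\w^*)-\langle\nabla\ell(\w^*),\w-\w^*\rangle\big).
\]
Take expectations and use $\langle\nabla R(\w^*),\w-\w^*\rangle\ge0$. This gives $\E\|\nabla\ell(\w)-\nabla\ell(\w^*)\|^2\le2\beta\Delta(\w)$. Since the $\pi_j$ are contractions,
\[
\bar\sigma_1(\varepsilon)\le\sigma_1(\w^*)+\sqrt{2\beta\varepsilon},\qquad
\bar\sigma_2(\varepsilon)\le L_*+\sqrt{2\beta\varepsilon}.
\]
Also $G\le L_*+\beta D$, which settles the case $p>1$ and bounds the remainder in Theorem~\ref{th:main}. For $p\le1$, every $\varepsilon$ in the set of that theorem satisfies
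\[
\varepsilon\le CD\big(\sigma_1(\w^*)\sqrt p+L_*p+2\sqrt{2\beta\varepsilon p}\big)
\le CD\big(\sigma_1(\w^*)\sqrt p+L_*p\big)+\frac\varepsilon2+4C^2\beta D^2p .
\]
Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:sc}]
Take $K$ and $m$ from Definition~\ref{de:as}. Strong convexity gives $\Delta\le G^2/(2\mu)$ on $\W$, which suffices if $m<2$. Otherwise \eqref{eq:hoeff} gives $\sup_\w\nu_m(\w)\le\nu:=C(\sigma_1\sqrt p+Lp)$.

Run ERM over $\W$ on $K$ disjoint blocks of size $m$. Lemma~\ref{le:mean} with $\bu=\w^*$ gives $\Delta(\bar\w)+\mu V/2\le\nu\sqrt V$. Hence
\[
\Delta(\bar\w)\le\frac{\nu^2}{2\mu},\qquad V\le\frac{4\nu^2}{\mu^2}.
\]
Each output lies within $r=4\nu/\mu$ of $\bar\w$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-K/8}\ge1-\delta/2$.

Following \citet{ny}, choose an output $\hat\w$ that has more than half of the outputs within distance $2r$. On the event above such an output exists, and $\|\hat\w-\bar\w\|\le3r$ because two majorities intersect. At least $n/2$ examples remain. Use them to run AS with ERM and confidence parameter $\delta/2$ on $\{\w\in\W:\|\w-\hat\w\|\le3r\}$. This set contains $\bar\w$ and has diameter at most $6r$. By \eqref{eq:main}, the final excess risk is at most $\Delta(\bar\w)+Cr\nu\le C\nu^2/\mu$.
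\end{proof}

\subsection*{B.3\quad Proofs of Theorems~\ref{th:lower} and~\ref{th:lip}}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $q=p/8$. Let $j$ maximize $s_jq^{j/2}$, and put $\theta=\min\{G_0,s_jq^{j/2}\}$. Take $\Z=\{-1,0,1\}$. For $s=\pm1$, let $\rho_s$ give mass $q$ to $s$ and mass $1-q$ to $0$. Under both distributions $x(z)=1-|z|/q$ has mean zero and variance at most $1/q$. Define
\[
h(z_1,\dots,z_k)=\theta\,\operatorname{sgn}\Big(\sum_iz_i\Big)\bigg(1-\binom kj^{-1}\sum_{I\subset[k],\,|I|=j}\ \prod_{i\in I}x(z_i)\bigg),
\]
and let $\ell(w;\cdot)=hw+|h|D/2$.

The last factor of $h$ vanishes when all $z_i$ are zero. Under $\rho_s$ we may therefore replace the sign by the constant $s$. It follows that $\E h=s\theta$, that $\sigma_i=0$ for $i\ne j$, and that $\sigma_j\le\theta q^{-j/2}\le s_j$. Moreover $G=\theta\le G_0$ and $\Delta(w)=\theta(sw+D/2)$.

Under either distribution the sample consists of zeros with probability $(1-q)^n\ge e^{-2qn}=(\delta/2)^{1/4}$. Choose $s$ so that $sA(0,\dots,0)\ge0$ with probability at least $1/2$. Under $\rho_s$, the excess risk is at least $\theta D/2$ with probability at least $(\delta/2)^{1/4}/2$. This exceeds $\delta$ for $\delta\le1/4$.
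\end{proof}

For the strongly convex case, take $G_0=L/2$ and $D=L/\mu$, and add $\mu w^2/2$ to the loss. The projections are unchanged, $G\le L$, and $\Delta(w)=\frac\mu2(w+s\theta/\mu)^2$. On the same event the excess risk is at least $\theta^2/(2\mu)$. For $k=2$ and $s_1\le s_2=L$, this matches Corollary~\ref{co:sc}.

The next proof uses a standard transportation inequality \citep[Chapters 4, 6 and 8]{blm}.

\begin{lemma}\label{le:transport}
Let $Q$ be a product distribution on $\Z^n$. Suppose that $a:\Z^n\to\mathbb R$ changes by at most $\gamma$ when one coordinate changes. Then every distribution $Q'$ satisfies
\[
|\E_{Q'}a-\E_Qa|\le\gamma\sqrt{n\,\mathrm{KL}(Q'\|Q)/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
We attach an independent biased sign to each pair and split it into two uniform shares, one for each example.

\emph{The construction.} For a large integer $N$, let $\Z=[N]\times\{\pm1\}^N$. Put $h((u,x),(v,y))=x_vy_u$ if $u\ne v$, and $h=0$ if $u=v$. The loss is $\ell(w;z,\tilde z)=1+w\,h(z,\tilde z)$. For a matrix $M\in\{\pm1\}^{N\times N}$, let $\rho_M$ be the law of $(U,M_{U,\cdot})$ with $U$ uniform on $[N]$. Let $\mathcal P$ consist of those $\rho_M$ for which $\sigma_1\le\eta$.

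Given $s=\pm1$ and $\theta\in[n^{-3/2}/4,1]$, draw $M$ as follows. The entries $M_{uv}$ with $u\le v$ are uniform signs. The products $M_{uv}M_{vu}$ with $u<v$ are signs of mean $s\theta$. All these variables are independent. Below, $o(1)$ refers to $N\to\infty$ with $n$ fixed, and is uniform in $s$, $\theta$ and the algorithm. Thus $N$ can be chosen from $n$ and $\eta$ alone.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
\[
\max_{u\in[N]}\Big|\frac1N\sum_{v\ne u}M_{uv}M_{vu}-s\theta\Big|\le N^{-1/3}.
\]
Call such a matrix good. The averages in this display are the values of $\E[h(Z,\tilde Z)\mid Z]$. A good matrix therefore has $\sigma_1\le N^{-1/3}\le\eta$ and
\begin{equation}\label{eq:good}
\Delta(w)=\theta(1+sw)+o(1)\qquad\text{uniformly in }w\in[-1,1].
\end{equation}

\emph{The law of the sample.} Let $Q$ be uniform on $\Z^n$. Let $Q_{s\theta}$ have $Q$-density $\prod_{i<j}(1+s\theta h(z_i,z_j))$ when the first coordinates of the examples are distinct, and density $1$ otherwise. Given distinct first coordinates, $Q_{s\theta}$ is exactly the law of $S\sim\rho_M^n$ averaged over $M$. The two laws are thus within total variation distance $\binom n2/N=o(1)$.

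Given distinct first coordinates, the $h(z_i,z_j)$ are independent signs, with mean $0$ under $Q$ and mean $s\theta$ under $Q_{s\theta}$. Each contributes at most $\theta^2$ to the relative entropy, so
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_{s\theta}\|Q)\le n^2\theta^2/2.
\end{equation}

\emph{Part (a).} Take $\theta=1/(4n)$, and choose $s$ so that $sA(S)\ge0$ with probability at least $1/2$ under $Q$. By \eqref{eq:kl} and Pinsker's inequality, this event has probability at least $3/8$ under $Q_{s\theta}$. Hence it has probability at least $3/8-o(1)\ge1/3$ under $\rho_M^n$ for some good $M$. On this event, \eqref{eq:good} gives $\Delta(A(S))\ge\theta-o(1)\ge1/(8n)$.

\emph{Part (b).} The function $a(S)=\E_AA(S)$ changes by at most $\gamma$ when one example changes. Since $|a|\le1$, we may assume $\gamma\le2$. Take $\theta=\min\{1,1/(\gamma n^{3/2})\}$, and choose $s$ with $s\E_Qa\ge0$. Lemma~\ref{le:transport} and \eqref{eq:kl} give
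\[
s\,\E_{Q_{s\theta}}a\ge-\gamma n^{3/2}\theta/2\ge-1/2 .
\]
By \eqref{eq:good}, some good $M$ has $\E\Delta(A(S))\ge\theta/2-o(1)\ge\theta/4$.
\end{proof}

\subsection*{B.4\quad Proof of Theorem~\ref{th:rrm}}
The coordinates of the model are indexed by sets of examples. The loss of a pair links the coordinate of each set to that of the same set with the pair added. Fitting all pairs in the sample then forces mass onto large subsets of the sample, and a fresh pair penalizes this mass.

Fix $r\in(0,1]$. Put $b=\lfloor n/4\rfloor$ and $H=\sum_{j=1}^b1/j$, so that $1\le H\le\log n$. Define $a_0=1$ and
\[
\omega_j=\frac{r^2}2\Big(\frac1{jH}+\frac1b\Big),\qquad
a_j=\sqrt{\omega_j\Big/\binom n{2j}}\quad(1\le j\le b),\qquad
\xi_j=\frac{a_{j+1}}{a_j}\quad(0\le j<b).
\]
Then $\sum_j\omega_j=r^2$ and $1/2\le\omega_{j+1}/\omega_j\le1$. For $1\le j<b$ we have $2j+2\le n/2$, and hence
\begin{equation}\label{eq:xi}
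\frac{2j^2}{n^2}\le\xi_j^2=\frac{\omega_{j+1}}{\omega_j}\cdot\frac{(2j+1)(2j+2)}{(n-2j)(n-2j-1)}\le1 .
\end{equation}

Let $\rho$ be uniform on $\Z=[N]$, where $N\ge4(2n+1)$ will be taken large. A model $\bv$ has one coordinate $v_X$ for each $X\subset[N]$ with $|X|\in\{2,4,\dots,2b\}$. By convention $v_\emptyset=1$; this constant is not a coordinate of $\bv$. For a pair $e=\{z,\tilde z\}$ of distinct examples, define a vector $\bd_e$, indexed by the sets $Y\subset[N]$ with $|Y|\in\{0,2,\dots,2b-2\}$, by
\[
\bd_e(Y)=\begin{cases}v_{Y\cup e}-\xi_{|Y|/2}\,v_Y,&Y\cap e=\emptyset,\\ 0,&\text{otherwise.}\end{cases}
\]
Put $\bd_e=0$ if $z=\tilde z$. The loss is
\[
\varphi(\bv;z,\tilde z)=\|\bd_e\| .
\]
It is the norm of an affine function of $\bv$, and so is convex. The rows of the linear part have disjoint supports, and by \eqref{eq:xi} they have norm at most $\sqrt2$. Hence $\varphi$ is $\sqrt2$-Lipschitz. Write $\Phi$ and $\Phi_S$ for its population and empirical risks.

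When the examples in $S$ are distinct, we regard $S$ as a set. Let $\bv_S$ have coordinate $a_{|X|/2}$ at each $X\subset S$ and zero elsewhere. Then $\|\bv_S\|=r$ and $\Phi_S(\bv_S)=0$. The next three lemmas show that RRM returns $\bv_S$, that $\bv_S$ overfits, and that the first projection is negligible.

\begin{lemma}\label{le:min}
If the examples in $S$ are distinct and $0<\lambda\le1/(nHr)$, then $\bv_S$ is the unique minimizer of $\Phi_S(\bv)+\frac\lambda2\|\bv\|^2$.
\end{lemma}

\begin{proof}
Fix $\bv$. Let $y_j$ be the average of $v_X/a_j$ over the sets $X\subset S$ of size $2j$, so that $y_0=1$. Then
\begin{equation}\label{eq:inner}
\langle\bv_S,\bv_S-\bv\rangle=\sum_{j=1}^b\omega_j(1-y_j)\le r^2\sum_{j=0}^{b-1}|y_{j+1}-y_j| .
\end{equation}
Draw a uniform pair $e\subset S$, and then a uniform set $Y\subset S\setminus e$ of size $2j$. Both $Y$ and $Y\cup e$ are uniform among the subsets of $S$ of their sizes. Hence
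\[
\E_{e,Y}\,\bd_e(Y)=a_{j+1}(y_{j+1}-y_j).
\]
Let $\varphi_{e,j}$ be the norm of the restriction of $\bd_e$ to sets of size $2j$. By the Cauchy--Schwarz inequality, $|\E_Y\bd_e(Y)|\le\varphi_{e,j}\binom{n-2}{2j}^{-1/2}$. Moreover,
\[
a_{j+1}^2\binom{n-2}{2j}=\omega_{j+1}\frac{(2j+2)(2j+1)}{n(n-1)}\ge\frac{r^2(j+1)}{Hn^2}.
\]
Combining these facts and applying the Cauchy--Schwarz inequality to the sum over $j$, we get
\[
\sum_{j=0}^{b-1}|y_{j+1}-y_j|\le\frac{n\sqrt H}{r}\,\E_e\sum_{j=0}^{b-1}\frac{\varphi_{e,j}}{\sqrt{j+1}}\le\frac{nH}r\,\E_e\|\bd_e\|=\frac{nH}r\,\Phi_S(\bv).
\]
With \eqref{eq:inner} and the bound on $\lambda$, this gives $\lambda\langle\bv_S,\bv_S-\bv\rangle\le\Phi_S(\bv)$. Expanding $\|\bv\|^2$ around $\bv_S$ now yields
\[
\Phi_S(\bv)+\frac\lambda2\|\bv\|^2\ge\frac\lambda2\|\bv_S\|^2+\frac\lambda2\|\bv-\bv_S\|^2 .
\]
Since $\Phi_S(\bv_S)=0$, the claim follows.
\end{proof}

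\begin{lemma}\label{le:bad}
If the examples in $S$ are distinct, then $\Phi(\bv_S)-\Phi(0)\ge r/32$.
\end{lemma}

\begin{proof}
With probability at least $1-(2n+1)/N\ge3/4$, two fresh examples are distinct and lie outside $S$. For such a pair, \eqref{eq:xi} and $\omega_j\ge r^2/(2b)$ give
\[
\varphi(\bv_S;z,\tilde z)^2\ge\sum_{j=1}^{b-1}\xi_j^2\omega_j\ge\frac{r^2(b-1)(2b-1)}{6n^2}\ge\frac{r^2}{144},
\]
where we used $b-1\ge n/8$ and $2b-1\ge n/3$. Thus $\Phi(\bv_S)\ge r/16$. On the other hand, $\Phi(0)\le a_1\le r\binom n2^{-1/2}\le2r/n\le r/32$.
\end{proof}

\begin{lemma}\label{le:deg}
There is a selection of subgradients of $\varphi$ for which $\sup_{\|\bv\|\le1}\sigma_1(\bv)\to0$ as $N\to\infty$, with $n$ and $r$ fixed.
\end{lemma}

\begin{proof}
Fix $\bv$ with $\|\bv\|\le1$, and define $\bq(Y)=\xi_{|Y|/2}v_Y$. This vector does not depend on the pair, and $a_1\le\|\bq\|\le\sqrt2$. Let $\Gamma$ be the linear part of the map $\bv\mapsto\bq$, so that $\|\Gamma\|\le1$.

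Let $P_e$ be the coordinate projection onto the sets $Y$ disjoint from $e$. Let $(U_e\bv)(Y)=v_{Y\cup e}$ for these sets, and $(U_e\bv)(Y)=0$ for the others. When $z=\tilde z$, put $P_e=0$ and $U_e=0$. Then $\bd_e=U_e\bv-P_e\bq$. We select the subgradient
\[
\varphi'(\bv;z,\tilde z)=(U_e-P_e\Gamma)^\top\frac{\bd_e}{\|\bd_e\|},
\]
where $\bd_e/\|\bd_e\|$ is read as $0$ if $\bd_e=0$.

Now let $e=\{Z,\tilde Z\}$ be random. Every index set has at most $n/2$ elements, so it meets $e$ with probability at most $n/N$. Hence, for every fixed vector $\mathbf x$,
\begin{equation}\label{eq:small}
\E\|U_e\bv\|^2\le\frac nN,\qquad\E\|\mathbf x-P_e\mathbf x\|^2\le\frac{n+1}N\|\mathbf x\|^2 .
\end{equation}
Write $o(1)$ for a random vector whose $L^2$ norm tends to zero uniformly in $\bv$. By \eqref{eq:small}, $\bd_e+\bq=o(1)$. Put $\bu=\bq/\|\bq\|$. We have
\[
\Big\|\frac{\bd_e}{\|\bd_e\|}+\bu\Big\|\le\frac{2\|\bd_e+\bq\|}{\|\bq\|}\le\frac{2\|\bd_e+\bq\|}{a_1},
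\]
and $a_1$ does not depend on $N$. Using \eqref{eq:small} once more, with $\mathbf x=\bu$, we obtain
\[
\varphi'(\bv;Z,\tilde Z)=\Gamma^\top\bu-U_e^\top\bu+o(1).
\]

Fix $Z=z$. The $N$ vectors $U_{\{z,\tilde z\}}^\top\bu$, $\tilde z\in[N]$, have norm at most one. A coordinate $X$ can be nonzero only in those with $\tilde z\in X$, and there are at most $n/2$ of them. By the Cauchy--Schwarz inequality in each coordinate, the average of these vectors has squared norm at most $n/(2N)$. Therefore $\E[\varphi'(\bv;Z,\tilde Z)\mid Z]=\Gamma^\top\bu+o(1)$. The vector $\Gamma^\top\bu$ is deterministic, so $\sigma_1(\bv)\to0$ uniformly in $\bv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rrm}]
In each part we first fix $r$. We then take $N$ so large that $\sigma_1\le\eta$, by Lemma~\ref{le:deg}, and that the examples are distinct with probability at least $1-\eta$. We work on this event. The terms added to $\varphi$ below do not depend on the data, so they do not change $\sigma_1$.

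\emph{Part (a).} Take $r=(nH)^{-1/2}$, so that $1/(nHr)=r$. Let $\W=\{(\bv,x):\|\bv\|\le1,\ 0\le x\le1\}$ and
\[
\ell((\bv,x);z,\tilde z)=\varphi(\bv;z,\tilde z)+\frac r2(1-x).
\]
This loss is convex and $2$-Lipschitz. The regularized objective and the excess risk both split into a part in $\bv$ and a part in $x$, and both parts of the excess risk are nonnegative.

If $\lambda\le r$, then RRM returns $\bv=\bv_S$ by Lemma~\ref{le:min}, and its excess risk is at least $r/32$ by Lemma~\ref{le:bad}. If $\lambda>r$, it returns $x=r/(2\lambda)\le1/2$, and its excess risk is at least $r/4$. Since $H\le\log n$, part (a) follows.

\emph{Part (b).} Take $r=1/(\mu nH)\le1$, and use the loss $\varphi(\bv;z,\tilde z)+\frac\mu2\|\bv\|^2$ on the unit ball. It is $\mu$-strongly convex and $3$-Lipschitz. By Lemma~\ref{le:min} with $\lambda=\mu$, ERM returns $\bv_S$. Comparing with the model $0$ and using Lemma~\ref{le:bad}, its excess risk is at least $r/32\ge1/(32\mu n\log n)$.
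\end{proof}

\end{document}
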